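\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{mechanism}{Mechanism}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Multi-headed Sybil-proof Answer Querying Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A requester obtains an answer through a chain of referrals and gives each agent on it a nonnegative reward, determined by the agent's depth and the chain's length. If neither Sybil attacks nor collusion may be profitable, she can pay only the two ends of the chain, its two ``heads''. We ask how many heads a Sybil-proof mechanism can have when $m+1$ consecutive agents who pose as one may gain a factor $\beta(m)$. For every nondecreasing $\beta$ with $\beta(1)>1$, the answer is exactly twice the least integer $k\ge1$ for which $\sum_m m^{k-1}/\beta(m)$ diverges. All agents can be paid if and only if such a $\beta$ outgrows every polynomial. This closes the open gap between constant and exponential approximation of collusion-proofness. We also determine the exponential rate of the least budget that pays every agent one unit, under any collusion bound and any bounded Sybil gain. For Sybil-proof mechanisms and submultiplicative $\beta$ between polynomial and exponential growth, we determine this budget up to a factor $1+o(1)$.
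\end{abstract}

\section{Introduction}
A social network can locate an answer that is several referrals away from the person who needs it. The intermediaries must be given a reason to pass the question on, and rewarding the whole referral chain is a proven way to do so~\cite{pickard}. Such rewards invite two opposite manipulations. An agent can lengthen the chain with fake identities (a Sybil attack), and consecutive agents can shorten it by posing as one (a collusion).

Zhang, Zhang and Zhao~\cite{zzz} showed that preventing both leaves only the \emph{two-headed mechanisms}, which pay the first agent and the answer holder. Their \emph{double geometric mechanism} (DGM) is Sybil-proof and pays the entire chain, but the gain from collusion is exponential in the size of the group. We ask what lies between these two designs. How much collusion must the requester tolerate to obtain a third head, or a fifth?

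We answer this question for path mechanisms with nonnegative rewards. Suppose that $m+1$ agents who merge may multiply their joint reward by at most $\beta(m)$, where $\beta$ is nondecreasing. Define
\begin{equation}\label{eq:kappa}
\kappa(\beta)=\min\Big\{k\in\mathbb Z^+:\ \sum_{m\ge1}\frac{m^{k-1}}{\beta(m)}=\infty\Big\},\qquad \min\emptyset=\infty .
\end{equation}
We prove that a Sybil-proof mechanism can pay only the first $\kappa(\beta)$ and the last $\kappa(\beta)$ agents (Theorem~\ref{thm:upper}). If $\beta(1)>1$, then one mechanism pays all of them (Theorems~\ref{thm:heads} and~\ref{thm:super}). Heads therefore come in pairs, and each pair costs one more power of $m$. For instance, $\beta(m)=(m+1)^d$ with $d>0$ allows exactly $2\lceil d\rceil$ heads. With $\beta(1)>1$, a gain of order $m\log m$ allows two heads, and a gain of order $m\log^2m$ allows four.

In particular, when $\beta(1)>1$, the whole chain can be paid exactly when $\beta$ is superpolynomial. An exponential gain is thus not inherent in Sybil-proofness. The DGM has one because it lets pairs gain nothing: when $\beta(1)=1$, a third head already forces an exponential gain (Theorem~\ref{thm:pairs}).

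We then study the least budget that guarantees one unit to every agent on chains of length at most $n$. We find its exponential rate for every $\beta$, also when Sybil attacks may gain a bounded factor (Theorem~\ref{thm:rate}). For Sybil-proof mechanisms and subexponential $\beta$ this rate is infinite. In that case we find the budget up to a factor $1+o(1)$, provided $\beta$ is superpolynomial and submultiplicative (Theorem~\ref{thm:sharp}).

\subsection{Related Work}
Kleinberg and Raghavan~\cite{kr} introduced query incentive networks, and Cebrian et al.~\cite{cebrian} analysed split contracts in them. Chen et al.~\cite{chen} obtained Sybil-proofness in equilibrium on random trees by giving most of the reward to the answer holder and her parent. The case $k=1$ of our Mechanism~\ref{mech:multi} resembles their direct referral mechanism. Sybil attacks on referral rewards also arise in multi-level marketing~\cite{emek} and in transaction propagation~\cite{babaioff}.

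Three papers are closest to ours. Nath et al.~\cite{nath} proved that Sybil-proofness, collusion-proofness and positive rewards are incompatible. They relaxed the first property and left the relaxation of the second as future work. Zhang, Zhang and Zhao~\cite{zzz} took up that relaxation. They bounded the gain of the DGM by $2^m$, excluded a constant gain under axioms that single out the DGM, and left the gap between the two open. Zhang and Tang~\cite{zt} studied a wider geometric family, together with a mechanism that gives up exact Sybil-proofness in order to approximate both properties.

Our lower bounds apply to all nonnegative path mechanisms with the stated Sybil and collusion guarantees, and we match them by constructions. We use two classical results, the Hausdorff moment theorem~\cite{hausdorff} and the Schauder--Tychonoff fixed point theorem~\cite{tychonoff}. The latter serves to find an eigenvector in an invariant cone, an idea that goes back to Krein and Rutman~\cite{krein}.

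Section~\ref{sec:model} sets up the model. Section~\ref{sec:imp} limits the number of heads. Section~\ref{sec:multi} builds mechanisms that reach the limit and computes optimal budgets, and Section~\ref{sec:con} concludes.

\section{The Model}\label{sec:model}
We work in the setting of~\cite{zzz}. A query spreads from the requester down a tree of agents. The \emph{winner} is drawn uniformly from the shallowest agents who report the answer. The \emph{winning path} runs from a child of the requester to the winner, and its length is the number of agents on it.

\begin{definition}
A \textbf{path mechanism} pays $x(j,n)\ge0$ to the $j$-th agent of a winning path of length $n$, and nothing to agents off the path. It is \textbf{strongly individually rational (SIR)} if $x(j,n)>0$ for all $1\le j\le n$. Its \textbf{number of heads} is $\sup_n|\{j:x(j,n)>0\}|$.
\end{definition}

All mechanisms below are path mechanisms. It is convenient to index an agent by the numbers $a$ and $b$ of agents before and after her on the path. We therefore identify a mechanism with the function
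\[
f(a,b)=x(a+1,\,a+b+1),\qquad a,b\ge0 .
\]
If this agent is replaced by $m+1$ consecutive identities, then together they receive
\[
S_mf(a,b)=\sum_{i=0}^m f(a+i,\,b+m-i).
\]
We set $S_{-1}f=0$. Inequalities between functions are pointwise.

\begin{definition}
A mechanism is \textbf{Sybil-proof (SP)} if $S_mf\le f$ for all $m\ge1$. For a function $\sigma\ge1$, it is \textbf{$\sigma$-approximate Sybil-proof ($\sigma$-ASP)} if $S_mf\le\sigma(m)f$ for all $m\ge1$.
\end{definition}

\begin{definition}
Let $\beta:\{0,1,\dots\}\to[1,\infty)$ be nondecreasing with $\beta(0)=1$. A mechanism is \textbf{$\beta$-approximate collusion-proof ($\beta$-ACP)} if $f\le\beta(m)S_mf$ for all $m$.
\end{definition}

In words, $\sigma$ limits the gain from splitting and $\beta$ limits the gain from merging. Collusion-proofness is the case $\beta\equiv1$, and $\beta(1)=1$ expresses 2-collusion-proofness. Throughout, $\beta$ is as in this definition and $u(m)=1/\beta(m)$. Monotonicity of $\beta$ is no restriction for SP mechanisms: Lemma~\ref{lem:step} will show that $S_mf$ is nonincreasing in $m$, so $\beta(m)$ can be replaced by $\inf_{l\ge m}\beta(l)$.

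We call $\beta$ \emph{superpolynomial} if $\beta(m)/m^d\to\infty$ for every $d$, which is equivalent to $\kappa(\beta)=\infty$. We call it \emph{subexponential} if $\beta(m)^{1/m}\to1$, and \emph{submultiplicative} if $\beta(l+m)\le\beta(l)\beta(m)$ for all $l,m$.

The \emph{mirror image} of $f$ is $(a,b)\mapsto f(b,a)$. The properties SP, $\sigma$-ASP and $\beta$-ACP are preserved by mirror images and by nonnegative linear combinations.

\begin{definition}
A mechanism is \textbf{incentive compatible (IC)} if no agent can raise her expected reward by concealing an answer, or, when she has none, by withholding the query from some children. Its \textbf{budget} is $\sup_n\sum_jx(j,n)$, and it is \textbf{budget constrained (BC)} if this is finite. For $0<\rho<1$, it is \textbf{$\rho$-split secure ($\rho$-SS)} if $x(j,n)\ge\rho\,x(j+1,n)$ for all $j<n$.
\end{definition}

By \cite[Proposition 1]{zzz}, a nonnegative path mechanism is SP if and only if
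\begin{equation}\label{eq:sp}
f(a,b)\ge f(a+1,b)+f(a,b+1)\qquad\text{for all }a,b\ge0 .
\end{equation}
An SP mechanism is therefore nonincreasing in each argument. It also needs no separate check of IC and BC.

\begin{proposition}\label{prop:ic}
An SP mechanism is IC, and its budget equals $f(0,0)$.
\end{proposition}

\begin{proof}
The total reward on a path of length $n$ is $S_{n-1}f(0,0)\le f(0,0)$, with equality for $n=1$.

For IC, note that $x(j,n)$ is nonincreasing in $n$. Consider an agent at depth $j$ without an answer, and let $n$ be the winning length when she forwards to all her children. (If there is no winner, she gets nothing in any case.) If withholding leaves an answer at depth $n$, then her reward on the path is unchanged and her chance of being on it does not rise. Otherwise all answers at depth $n$ were below her, so she exchanges a sure $x(j,n)$ for at most $x(j,n+1)$.

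Now suppose that she has an answer. If someone else reports at depth at most $j$, concealing yields zero. If not, reporting yields $x(j,j)$, the most she can receive.
\end{proof}

Lastly, we record how geometric rewards behave. If $f(a,b)=p^aq^b$, then
\[
S_mf=h_m(p,q)\,f,\qquad\text{where}\quad h_m(p,q)=\sum_{i=0}^mp^iq^{m-i}.
\]
Up to scaling, the DGM is the case $p=1-\alpha$, $q=\alpha$ with $0<\alpha<1$. It satisfies \eqref{eq:sp} with equality. When $p+q=1$, we have $h_0=h_1=1$ and $h_{m+1}=h_m-pq\,h_{m-1}$. So $h_m$ is nonincreasing in $m$, which gives $h_{m+1}\le(1-pq)h_m$ for $m\ge1$. Hence
\begin{equation}\label{eq:h}
p^m\le h_m(p,1-p)\le\big(1-p(1-p)\big)^{m-1}\qquad(m\ge1,\ 0\le p\le1).
\end{equation}

\section{Impossibility Results}\label{sec:imp}
Our plan is to add up the rewards of the inner agents over all path lengths. Sybil-proofness keeps this sum finite even with polynomial weights, whereas $\beta$-ACP bounds each term from below. We start with a version of \eqref{eq:sp} for groups. It is the above recurrence for $h_m$ in the form of an inequality.

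\begin{lemma}\label{lem:step}
If $f$ is SP, then for all $a,b,m\ge0$,
\[
S_mf(a,b)\ge S_{m+1}f(a,b)+S_{m-1}f(a+1,b+1).
\]
\end{lemma}

\begin{proof}
Put $y_i=f(a+i,b+m+1-i)$. Applying \eqref{eq:sp} to each term of $S_mf(a,b)$ gives
\[
S_mf(a,b)\ge\sum_{i=0}^m(y_i+y_{i+1})=\sum_{i=0}^{m+1}y_i+\sum_{i=1}^my_i .
\]
The last two sums are $S_{m+1}f(a,b)$ and $S_{m-1}f(a+1,b+1)$.
\end{proof}

Iterating this inequality produces the ballot numbers
\begin{equation}\label{eq:w}
w_k(m)=\binom{m+2k-1}{k-1}-\binom{m+2k-1}{k-2}=\frac{m+2}{m+k+1}\binom{m+2k-1}{k-1}.
\end{equation}
Here and below, $\binom N{-1}=0$.

\begin{lemma}\label{lem:ballot}
If $f$ is SP, then for every $k\ge1$,
\[
\sum_{m\ge0}w_k(m)\,S_mf(k,k)\le f(0,0).
\]
If $f$ is also $\beta$-ACP, then $f(k,k)\sum_{m\ge0}w_k(m)u(m)\le f(0,0)$, with $0\cdot\infty=0$.
\end{lemma}

\begin{proof}
Write $F(k,m)=S_mf(k,k)$. Lemma~\ref{lem:step} says that $F(k,l)-F(k,l+1)\ge F(k+1,l-1)$. Summing over $l\ge m$ and using $F\ge0$, we get
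\begin{equation}\label{eq:tel}
F(k,m)\ge\sum_{l\ge\max(m-1,0)}F(k+1,l).
\end{equation}
Since $w_1\equiv1$, the case $k=m=0$ of \eqref{eq:tel} is the first claim for $k=1$.

For the induction step, Pascal's rule gives $w_{k+1}(l)-w_{k+1}(l-1)=w_k(l+1)$ for $l\ge-1$, and $w_{k+1}(-2)=0$. Hence $w_{k+1}(l)=\sum_{m=0}^{l+1}w_k(m)$. By \eqref{eq:tel},
\[
\sum_{m\ge0}w_k(m)F(k,m)\ge\sum_{l\ge0}F(k+1,l)\sum_{m=0}^{l+1}w_k(m)=\sum_{l\ge0}w_{k+1}(l)F(k+1,l).
\]
This proves the first claim. The second follows from $F(k,m)\ge u(m)f(k,k)$.
\end{proof}

\begin{theorem}\label{thm:upper}
If $\kappa=\kappa(\beta)$ is finite, then an SP and $\beta$-ACP mechanism pays nobody except the first $\kappa$ and the last $\kappa$ agents of the winning path.
\end{theorem}

\begin{proof}
Otherwise $f(a,b)>0$ for some $a,b\ge\kappa$, and then $f(\kappa,\kappa)>0$ by monotonicity. By Lemma~\ref{lem:ballot}, the series $\sum_mw_\kappa(m)u(m)$ converges. But $w_\kappa(m)\sim m^{\kappa-1}/(\kappa-1)!$ as $m\to\infty$, so this contradicts \eqref{eq:kappa}.
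\end{proof}

When pairs may gain nothing, the restriction is much stronger. The largest possible number of heads is then either two or infinite.

\begin{theorem}\label{thm:pairs}
Let $\beta(1)=1$. If there is $c>1$ with $\beta(m)\ge c^{m-1}$ for all $m\ge1$, then some DGM is $\beta$-ACP. Otherwise, an SP and $\beta$-ACP mechanism pays nobody except the first agent and the winner.
\end{theorem}

\begin{proof}
Given $c$, take the DGM with $1-\alpha=c^{-1/2}$. Then $h_1=1$, and \eqref{eq:h} gives $1/h_m\le c^{m/2}\le c^{m-1}$ for $m\ge2$. So this DGM is $\beta$-ACP.

Conversely, let $f$ be SP and $\beta$-ACP, and suppose that it pays some other agent. Then $f(1,1)>0$. As $\beta(1)=1$, equality holds in \eqref{eq:sp}, so $f(a,b)=\sum_i(-1)^i\binom bi f(a+i,0)$. Hausdorff's theorem~\cite{hausdorff} states that if all these iterated differences of a sequence are nonnegative, then it is the moment sequence of a finite nonnegative measure $\mu$ on $[0,1]$. Thus $f(a,b)=\int p^a(1-p)^b\,d\mu(p)$.

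Write $t=p(1-p)$. Since $\int t\,d\mu=f(1,1)>0$, there is $\tau>0$ with $\mu\{t>2\tau\}>0$. The probability measures $d\nu_k=t^k\,d\mu/f(k,k)$ satisfy
\[
\nu_k\{t\le\tau\}\le2^{-k}\,\frac{\mu([0,1])}{\mu\{t>2\tau\}}\longrightarrow0 .
\]
By \eqref{eq:h}, for every $m\ge1$,
\[
u(m)\le\frac{S_mf(k,k)}{f(k,k)}=\int h_m(p,1-p)\,d\nu_k\le(1-\tau)^{m-1}+\nu_k\{t\le\tau\}.
\]
Letting $k\to\infty$ gives $\beta(m)\ge c^{m-1}$ with $c=1/(1-\tau)$.
\end{proof}

\section{Multi-headed Mechanism}\label{sec:multi}
We now show that Theorem~\ref{thm:upper} is tight whenever $\beta(1)>1$. The construction prescribes the reward of the agent $k$ steps above the winner. Every agent below her then receives the least amount that Sybil-proofness permits.

\begin{mechanism}\label{mech:multi}
Let $k\ge0$, and let $g$ be a positive nonincreasing function on $\{0,1,\dots\}$. If $k\ge1$, assume that $\sum_{a\ge1}a^{k-1}g(a)<\infty$. The \textbf{$(k,g)$-multi-headed mechanism ($(k,g)$-MHM)} is
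\[
f(a,b)=\begin{cases}
0&\text{if }b>k,\\
g(a)&\text{if }b=k,\\
\sum_{i\ge0}f(a+i,b+1)&\text{if }b<k.
\end{cases}
\]
\end{mechanism}

By induction on $l$, we have
\begin{equation}\label{eq:closed}
f(a,k-l)=\sum_{i\ge0}\binom{i+l-1}{l-1}g(a+i)\qquad(1\le l\le k),
\end{equation}
so all rewards are finite. The $(k,g)$-MHM pays exactly the last $k+1$ agents, and its mirror image pays exactly the first $k+1$. For $k=0$ and constant $g$, their sum is a two-headed mechanism of~\cite{zzz}.

\begin{lemma}\label{lem:mhm}
The $(k,g)$-MHM is SP. If $g(a+m)\ge u(m)g(a)$ for all $a,m\ge0$, then it is $\beta$-ACP.
\end{lemma}

\begin{proof}
Inequality \eqref{eq:sp} is an equality for $b\ne k$, and for $b=k$ it reads $g(a)\ge g(a+1)$. By \eqref{eq:closed}, the hypothesis on $g$ gives $f(a+m,b)\ge u(m)f(a,b)$ for every $b$. The left side is one of the terms of $S_mf(a,b)$.
\end{proof}

It remains to find a $g$ that decays slowly enough for Lemma~\ref{lem:mhm} and fast enough to be summable. The choice $g=u$ works if $\beta$ is submultiplicative. In general we enlarge $u$, and this is where $\beta(1)>1$ is needed.

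\begin{theorem}\label{thm:heads}
Let $\beta(1)>1$, and let $\kappa=\kappa(\beta)$ be finite. Then some IC, BC, SP and $\beta$-ACP mechanism pays the first $\kappa$ and the last $\kappa$ agents of every winning path. Hence the largest number of heads of an SP and $\beta$-ACP mechanism is exactly $2\kappa$.
\end{theorem}

\begin{proof}
Put $k=\kappa-1$ and $\theta=u(1)<1$. Define $g(0)=1$ and, for $a\ge1$,
\[
g(a)=\max\big\{u(m_1)\cdots u(m_r):\ r\ge1,\ m_i\in\mathbb Z^+,\ m_1+\dots+m_r=a\big\}.
\]
Appending a part shows that $g(a+m)\ge u(m)g(a)$. Lowering a part by one, and deleting it if it becomes zero, does not decrease the product. So $g$ is nonincreasing.

Suppose that $k\ge1$. Among $r$ parts with sum $a$, one is at least $\lceil a/r\rceil$, and each of the others contributes a factor of at most $\theta$. Hence $g(a)\le\sum_{r\ge1}\theta^{r-1}u(\lceil a/r\rceil)$. For given $r$ and $m$, exactly $r$ values of $a$ satisfy $\lceil a/r\rceil=m$, and all of them are at most $rm$. Therefore
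\[
\sum_{a\ge1}a^{k-1}g(a)\le\Big(\sum_{r\ge1}r^k\theta^{r-1}\Big)\Big(\sum_{m\ge1}m^{k-1}u(m)\Big).
\]
The first factor is finite because $\theta<1$, and the second because $k<\kappa$.

So the $(k,g)$-MHM is well defined. Its sum with its mirror image has the required properties, by Lemma~\ref{lem:mhm} and Proposition~\ref{prop:ic}. Theorem~\ref{thm:upper} gives the matching upper bound.
\end{proof}

\subsection{Approximation of Collusion-proofness}
We turn to the case $\kappa(\beta)=\infty$. Here a single formula pays every agent.

\begin{mechanism}
Let $\delta>0$ and $1\le L_1\le L_2\le\cdots$. The \textbf{power mechanism} has the reward function
\[
x(j,n)=\frac{\delta}{(n+L_j)^j}.
\]
\end{mechanism}

At each fixed depth, the reward falls only polynomially with the length of the path. The degree increases with the depth, but a large offset $L_j$ postpones its effect to very large groups.

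\begin{theorem}\label{thm:super}
Let $\beta(1)>1$. An SIR, SP and $\beta$-ACP mechanism exists if and only if $\beta$ is superpolynomial. In that case it can be taken to be a power mechanism, which is also IC, BC and $\rho$-SS for every $0<\rho<1$.
\end{theorem}

\begin{proof}
(``$\Rightarrow$'') By Theorem~\ref{thm:upper}, SIR forces $\kappa(\beta)=\infty$.

(``$\Leftarrow$'') Every power mechanism is SIR. It satisfies $x(j,n)\ge x(j+1,n)$, so it is $\rho$-SS. By the mean value theorem,
\[
x(j,n)-x(j,n+1)\ge\frac{\delta j}{(n+1+L_j)^{j+1}}\ge x(j+1,n+1).
\]
This is \eqref{eq:sp}. So the mechanism is SP, and hence IC and BC.

For each $j$, pick $M_j$ such that $(1+m)^j\le\beta(m)$ for all $m>M_j$. Since $\beta(1)>1$, we can then pick $1\le L_1\le L_2\le\cdots$ with $(1+M_j/L_j)^j\le\beta(1)$. These choices cover $m>M_j$ and $1\le m\le M_j$ respectively, and give
\[
\frac{x(j,n)}{x(j,n+m)}\le\Big(1+\frac m{L_j}\Big)^j\le\beta(m)\qquad(m\ge1).
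\]
As $x(j,n+m)$ is a term of $S_mf(j-1,n-j)$, the mechanism is $\beta$-ACP.
\end{proof}

The mirror image of a power mechanism is \emph{time-critical} in the sense of~\cite{zzz}: the winner receives the largest reward. Theorem~\ref{thm:super} thus remains true with time-criticality in place of $\rho$-SS. The two cannot be required together. Indeed, SP and $\rho$-SS give $x(n,n)\ge(1+\rho)x(n+1,n+1)$. With time-criticality this yields $S_mf(0,0)\le(m+1)(1+\rho)^{-m}f(0,0)$, so every such nonzero mechanism has gain at least $(1+\rho)^m/(m+1)$.

\subsection{Cost Minimization}
So far we have asked which rewards can be positive. We now ask how large they can be relative to the budget. Following the normalization of~\cite{chen}, we require one unit per agent.

\begin{definition}
Let $B_{\sigma,\beta}(n)$ be the infimum of the budgets of the $\sigma$-ASP and $\beta$-ACP mechanisms that pay at least $1$ to every agent on every winning path of length at most $n$, with $\inf\emptyset=\infty$. For SP mechanisms, that is, for $\sigma\equiv1$, we write $B_\beta(n)$.
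\end{definition}

The next theorem reduces the exponential rate of this infinite linear program to an optimization over two numbers.

\begin{theorem}\label{thm:rate}
Let $\sigma$ be bounded, and put
\[
t^*=\max\big\{pq:\ p,q\ge0,\ \ u(m)\le h_m(p,q)\le\sigma(m)\text{ for all }m\ge1\big\}.
\]
Then $B_{\sigma,\beta}(n)^{1/n}\to1/\sqrt{t^*}$, where $1/0=\infty$. If $t^*>0$, this rate is attained by multiples of $p^aq^b+q^ap^b$ for a maximizing pair $(p,q)$.
\end{theorem}

\begin{proof}
The feasible pairs form a closed set that contains $(1,0)$. It lies in $[0,1]^2$ because $\sigma$ is bounded. So the maximum exists and $t^*\le1$.

\emph{Upper bound.} Suppose that $t^*=pq>0$ for a feasible pair. The mechanism
\[
f(a,b)=\tfrac12\,(t^*)^{-(n-1)/2}\,(p^aq^b+q^ap^b)
\]
satisfies $S_mf=h_m(p,q)f$, so it is $\sigma$-ASP and $\beta$-ACP. By the AM--GM inequality, $f(a,b)\ge1$ whenever $a+b\le n-1$. Its budget is at most $(t^*)^{-(n-1)/2}\sup\sigma$.

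\emph{Lower bound.} Let $s>0$ satisfy $\liminf_nB_{\sigma,\beta}(n)^{1/n}<1/\sqrt s$. It suffices to show that $t^*\ge s$.

Let $\mathcal C$ be the convex cone of all $\sigma$-ASP and $\beta$-ACP mechanisms. It is closed under pointwise limits and under the commuting shifts
\[
Uf(a,b)=f(a+1,b),\qquad Vf(a,b)=f(a,b+1),\qquad D=UV .
\]
Every $f\in\mathcal C$ satisfies $Uf+Vf\le\sigma(1)f$, and hence $f(a,b)\le\sigma(1)^{a+b}f(0,0)$. So $\mathcal C_1=\{f\in\mathcal C:f(0,0)=1\}$ is compact in the topology of pointwise convergence.

By the choice of $s$, there is $r<1/\sqrt s$ such that $B_{\sigma,\beta}(n)<r^n$ for infinitely many $n$. Put $K=\lfloor(n-1)/2\rfloor$ and rescale the corresponding mechanisms. This gives $f_K\in\mathcal C_1$ with $f_K(K,K)\ge r^{-n}$, so $s^{-K}f_K(K,K)\to\infty$ along a subsequence. Define
\[
\phi_K=\sum_{k=0}^Ks^{-k}D^kf_K\in\mathcal C .
\]
Then $\phi_K(0,0)\to\infty$ and $D\phi_K\ge s(\phi_K-f_K)$. Since $f_K/\phi_K(0,0)\to0$ pointwise, every limit point $\phi\in\mathcal C_1$ of $\phi_K/\phi_K(0,0)$ satisfies $D\phi\ge s\phi$. Therefore
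\[
\mathcal Q=\{f\in\mathcal C_1:\ Df\ge sf\}
\]
is nonempty, compact and convex.

The Schauder--Tychonoff theorem~\cite{tychonoff} states that a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. For $f\in\mathcal Q$, both $f(1,0)$ and $f(0,1)$ are at least $f(1,1)/\sigma(1)\ge s/\sigma(1)$. So $f\mapsto Uf/f(1,0)$ is a continuous self-map of $\mathcal Q$. A fixed point gives a number $p$ for which the compact convex set $\mathcal Q'=\{f\in\mathcal Q:Uf=pf\}$ is nonempty. Likewise, $f\mapsto Vf/f(0,1)$ is a continuous self-map of $\mathcal Q'$, and a fixed point of it has the form $f(a,b)=p^aq^b$. Membership in $\mathcal C$ makes $(p,q)$ feasible, and $Df\ge sf$ gives $pq\ge s$.
\end{proof}

\begin{corollary}\label{cor:rate}
(i) Let $\alpha^*$ be the largest $\alpha\in[0,1/2]$ such that $h_m(1-\alpha,\alpha)\ge u(m)$ for all $m$. Then $B_\beta(n)^{1/n}\to1/\sqrt{\alpha^*(1-\alpha^*)}$.

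(ii) If $\beta\equiv1$ and $\sigma\equiv1+\epsilon$ with $\epsilon>0$, then $B_{\sigma,\beta}(n)^{1/n}\to\sqrt{1+1/\epsilon}$.
\end{corollary}

\begin{proof}
By symmetry, assume that $p\ge q$. In (i), the constraints $h_m\le1$ amount to $p+q\le1$. Raising $p$ to $1-q$ preserves feasibility and does not lower $pq$. In (ii), the bounds $1\le h_m\le(m+1)p^m$ and $p\le1$ force $p=1$. The remaining constraints amount to $\sum_{i\ge0}q^i\le1+\epsilon$, that is, $q\le\epsilon/(1+\epsilon)$.
\end{proof}

Thus, whenever an SP mechanism can make do with an exponential budget, a DGM plus its mirror image has the best rate. In the setting of (ii), the geometric mechanism $x(j,n)=q^{n-j}x(n,n)$ of Nath et al.~\cite{nath} needs a budget of at least $(1+1/\epsilon)^{n-1}$. The optimal rate is the square root of that rate.

For subexponential $\beta$, inequality \eqref{eq:h} gives $\alpha^*=0$, and Corollary~\ref{cor:rate} says only that $B_\beta(n)$ is superexponential. Multi-headed mechanisms give sharp answers in this range. They are expressed through
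\[
Z_k=\sum_{m\ge0}\binom{m+2k-1}{k-1}u(m),\qquad k\ge1 .
\]

\begin{lemma}\label{lem:unit}
Let $\beta$ be submultiplicative, $a\ge1$ and $0\le b<\kappa(\beta)$. Then some SP and $\beta$-ACP mechanism has $f(a,b)=1$ and budget
\[
\binom{a+b-1}{b}+\sum_{m\ge0}\binom{m+a+b-1}{b-1}u(m).
\]
\end{lemma}

\begin{proof}
Take the $(b,g)$-MHM with $g(i)=u((i-a)^+)$, where $y^+=\max(y,0)$. It is well defined because $b<\kappa(\beta)$. Since $(i+m-a)^+\le(i-a)^++m$, monotonicity and submultiplicativity give $g(i+m)\ge u(m)g(i)$. So Lemma~\ref{lem:mhm} applies, and $f(a,b)=g(a)=1$.

For $b=0$ the budget is $g(0)=1$, as claimed. For $b\ge1$ it is $\sum_i\binom{i+b-1}{b-1}g(i)$ by \eqref{eq:closed}. The terms with $i<a$ add up to $\binom{a+b-1}b$, and the terms with $i=a+m$ give the series.
\end{proof}

When the number of heads is finite, this mechanism is exactly optimal for the innermost head on the shortest path that contains it.

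\begin{proposition}\label{prop:inner}
Let $\beta$ be submultiplicative with $2\le\kappa(\beta)<\infty$, and put $k=\kappa(\beta)-1$. The least budget of an SP and $\beta$-ACP mechanism with $f(k,k)\ge1$ is $\binom{2k-1}{k}+Z_k$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:unit} with $a=b=k$ attains this value. For the lower bound, start from $f(0,0)$ and apply \eqref{eq:sp} repeatedly at points outside the quadrant $\{a,b\ge k\}$. Each point of the quadrant is counted once for every monotone lattice path that first enters the quadrant there. Dropping the remaining nonnegative terms and passing to the limit gives
\[
f(0,0)\ge\binom{2k}kf(k,k)+\sum_{m\ge1}\binom{m+2k-1}{k-1}\big(f(k+m,k)+f(k,k+m)\big).
\]
By Theorem~\ref{thm:upper}, $f(a,b)=0$ when $a,b>k$. So for $m\ge1$ we have $f(k+m,k)+f(k,k+m)=S_mf(k,k)\ge u(m)$. Finally, $\binom{2k}k=\binom{2k-1}k+\binom{2k-1}{k-1}$, and the last summand is the term $m=0$ of $Z_k$.
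\end{proof}

For example, with $\beta(m)=m+1$ the middle agent of a path of length three must receive nothing. With $\beta(m)=(m+1)^2$, the largest share of the budget that she can receive is $1/(1+\pi^2/6)\approx0.378$.

Our last result concerns paying everyone.

\begin{theorem}\label{thm:sharp}
Let $\beta$ be superpolynomial, subexponential and submultiplicative. Put $k=\lfloor(n-1)/2\rfloor$, and let $c_n=1$ for odd $n$ and $c_n=2$ for even $n$. Then
\[
B_\beta(n)=(1+o(1))\,c_nZ_k\qquad(n\to\infty).
\]
\end{theorem}

\begin{proof}
Each $Z_k$ is finite because $\beta$ is superpolynomial. For a fixed positive integer $R$, the term $m=Rk$ of $Z_k$ is at least $R^{k-1}u(Rk)=R^{k-1}e^{-o(k)}$. Hence $Z_k^{1/k}\to\infty$, and every quantity of size $e^{O(k)}$ is $o(Z_k)$. Fix an integer $A\ge2$.

\emph{Lower bound.} Let $f$ be admissible in the definition of $B_\beta(n)$. Then $f(k,k)\ge c_n$: this is immediate for odd $n$, and it follows from \eqref{eq:sp} for even $n$. The terms of $Z_k$ with $m\le Ak$ add up to at most $2^{(A+2)k}=o(Z_k)$. For $m>Ak$, the factor $(m+2)/(m+k+1)$ in \eqref{eq:w} is at least $A/(A+1)$. Lemma~\ref{lem:ballot} now gives
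\[
B_\beta(n)\ge c_n\sum_{m>Ak}w_k(m)u(m)\ge\Big(\frac A{A+1}-o(1)\Big)c_nZ_k .
\]

\emph{Upper bound.} For each position $(a,b)$ with $a+b=n-1$ and $b\le a$, take the mechanism of Lemma~\ref{lem:unit}. If $b<a$, take its mirror image as well. The sum of all these mechanisms is SP and $\beta$-ACP. It pays at least $1$ to everyone on a path of length $n$, and by monotonicity on shorter paths too. The value $b=k$ is used $c_n$ times and each $b<k$ is used twice. Hence
\[
B_\beta(n)\le2^{n-1}+\sum_{m\ge0}u(m)\left[c_n\binom{m+n-2}{k-1}+2\sum_{i=0}^{k-2}\binom{m+n-2}{i}\right].
\]
The term $2^{n-1}$ and the terms with $m\le Ak$ contribute $e^{O(k)}=o(Z_k)$.

Let $m>Ak$ and $N=m+n-2$, so that $m+2k-1\le N\le m+2k$. For $1\le i\le k-1$ we have $\binom N{i-1}/\binom Ni=i/(N-i+1)\le1/A$. So the bracket is at most $\big(c_n+\frac2{A-1}\big)\binom N{k-1}$. Moreover,
\[
\binom N{k-1}\le\frac{m+2k}{m+k+1}\binom{m+2k-1}{k-1}\le\Big(1+\frac1A\Big)\binom{m+2k-1}{k-1}.
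\]
Therefore
\[
B_\beta(n)\le\Big(c_n+\frac2{A-1}\Big)\Big(1+\frac1A\Big)Z_k+o(Z_k).
\]
Letting $A\to\infty$ in the two bounds completes the proof.
\end{proof}

As an illustration, take $\beta(m)=e^{m^\gamma}$ with $0<\gamma<1$. Then $Z_k=k^{(1/\gamma-1)k}e^{O(k)}$. The lower estimate comes from the term $m=\lceil k^{1/\gamma}\rceil$. The upper one follows from $\binom{m+2k-1}{k-1}\le2^k(m^k+(2k)^k)/(k-1)!$ and $m^ke^{-m^\gamma/2}\le(2k/\gamma)^{k/\gamma}$. Hence $B_\beta(n)=n^{(1-\gamma)n/(2\gamma)}e^{O(n)}$.

\section{Conclusion}\label{sec:con}
We have determined how many agents a nonnegative Sybil-proof path mechanism can pay under a given bound on the gain from collusion. If pairs may gain anything at all, a series test gives the exact number, and paying everyone is possible precisely for superpolynomial bounds. If pairs may gain nothing, a third head already requires an exponential bound. Paying everyone with a subexponential gain has a price, since the budget per unit of guaranteed reward then grows superexponentially with the length of the path.

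Two questions remain open. Theorem~\ref{thm:sharp} assumes that $\beta$ is submultiplicative, and we do not know the sharp budget without this assumption. Also, as in earlier work, we measure the gain on a given winning path. A group that merges in order to overtake a competing answer poses a different problem, which depends on the rule for selecting the winner.

\end{document}
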